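\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bdiag}{bdiag}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\prox}{prox}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\qs}{\mathbf{q}^{\star}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}

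\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{Accelerated Local Voltage Regulation\\ in Multiphase Distribution Grids by Phase Multiplexing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverters can regulate voltage without communicating, by adjusting their reactive power to local readings. On single-phase feeders, momentum reduces the settling time of such rules from the condition number of the grid to its square root. On multiphase feeders the sensitivity matrix is not symmetric, and a comparable guarantee has been missing. This work obtains one by letting the phases take turns. The setting is a linearized radial grid whose sensitivity matrix has a positive-definite symmetric part, with static loads, exact measurements, and inverters that know their phase and share a clock. The new rule respects reactive power limits and reaches the equilibrium of the proximal gradient rule to relative accuracy $\epsilon$ in $O(\chi\sqrt{\kappa}\log(\kappa/\epsilon))$ control periods. Here $\kappa$ is the condition number of the in-phase sensitivities, and $\chi$ depends only on the line types. The time constant $\chi\sqrt{\kappa}$ is the square root of the worst-case time constant of the proximal gradient rule. Up to an absolute factor, it is optimal among linear local rules whose gains are shared by the buses of each phase. For nonlinear voltage maps within relative Lipschitz distance $\delta\le 1/(20\chi)$ of the linear model, a retuned rule converges with time constant $O(\chi(\sqrt{\kappa}+\delta^2\kappa))$. This covers exact AC power flow with wye-connected constant-power injections at sufficiently light loading.
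\end{abstract}

\section{Introduction}\label{sec:intro}
Solar generation and flexible loads move feeder voltages faster than tap changers and switched capacitors can follow. Inverters are fast enough, but they are numerous and seldom linked by a real-time network. This motivates \emph{local} rules, in which each inverter sets its reactive injection from its own voltage readings. Every iteration of such a rule occupies a control period of the physical grid, so the iteration count is the settling time.

Local rules are well understood on linearized single-phase feeders. The matrix $\mX$ mapping reactive injections to voltages is then symmetric, and the voltage deviation is the gradient of a convex cost~\cite{FCL13,ZFLCL21}. Projected and proximal gradient methods thus become local rules~\cite{ZhuLiu,KZGB}. Their settling time grows linearly with the condition number of $\mX$, which exceeds $10^4$ on several benchmark feeders~\cite{KZGB}. Nesterov's momentum~\cite{Nesterov} reduces this dependence to a square root~\cite{KZGB}. The accelerated rule of~\cite{Cheng} and the recent gain-tuning method of~\cite{DongCui} rest on the same symmetry.

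On multiphase feeders, mutual resistances make $\mX$ non-symmetric. Kekatos, Zhang, Giannakis, and Baldick proved that the proximal gradient rule still converges for small step sizes when $\mX+\mX^{\top}\succ\mathbf{0}$~\cite[Prop.~6]{KZGB}. Gupta \emph{et al.} extended that contraction argument to a wider family of rules, and listed the convergence of accelerated rules on multiphase feeders as an open direction~\cite{Gupta}. The multiphase scheme of~\cite{ZLZC} gains speed through a hierarchy that requires communication.

General methods for monotone problems do not settle the question. Operator extrapolation~\cite{MalitskyTam,KLL} can be run locally, but its guarantee is linear in the condition number. Accelerated splitting methods~\cite{CLO,LanOuyang} speed up only the gradient part of an operator, whereas the skew part of $\mX$ can be as large as the symmetric part. Momentum does accelerate unconstrained problems whose spectrum lies in a thin ellipse~\cite{Azizian}, but feeder spectra can fill a sector.

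This work makes three contributions. First, Section~\ref{sec:scheme} gives a local rule with time constant $O(\chi\sqrt{\kappa})$ for the linearized model, under the same condition on $\mX$ as in~\cite{KZGB} and with the same equilibrium. The factor $\chi$ is computed line by line and does not depend on the size or topology of the feeder (Section~\ref{sec:model}). In these terms, the rule of~\cite{KZGB} has worst-case time constant $\Theta(\chi^2\kappa)$, and operator extrapolation guarantees $O(\chi\kappa)$. The price is that each inverter must know its phase and follow a common schedule. Second, Section~\ref{sec:ac} proves convergence for nonlinear voltage maps close to the linear one, including lightly loaded AC feeders. Third, Section~\ref{sec:limits} shows that $\chi\sqrt{\kappa}$ is the best possible order, in both parameters, for linear local rules with gains common to the buses of each phase.

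Several ingredients are borrowed. The inner iterations are Nesterov's method in the form of~\cite{AT}, and the outer correction is a variant of operator extrapolation~\cite{MalitskyTam,KLL}. Measuring an operator in a problem-adapted geometry is discussed in~\cite{CST}. Carrying a proximal center across inner loops comes from sliding methods~\cite{LanOuyang}. Optimizing one block while the others are frozen is a familiar device in games~\cite{WangLi,LRS}. What is added here is the observation that a multiphase feeder has a metric in which its conditioning is independent of size, and that the inverters can evaluate this metric without communicating. The rule built on this observation needs no accurate inner solves.

Boldface letters denote vectors and matrices, $^{\top}$ is transposition, and an overline is complex conjugation. For $\mathbf{A}\succ\mathbf{0}$, we write $\|\va\|_{\mathbf{A}}^2:=\overline{\va}^{\top}\mathbf{A}\va$. The symbol $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\bdiag$ builds a block diagonal matrix. Products, quotients, and moduli of vectors are taken entrywise.

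\section{Multiphase Grid Modeling}\label{sec:model}
This section recalls the linearized model and its equilibrium, and then introduces the two condition numbers.

\subsection{Linearized Model and Equilibrium}
Consider a radial feeder with substation bus $0$ and buses $1,\ldots,N$. Line $n$ feeds bus $n$ from its parent $\pi_n<n$, and $\mathcal{P}_n$ is the set of lines between the substation and bus $n$. Each bus carries a subset of its parent's phases. A \emph{node} is an existing bus-phase pair $(n,\phi)$ with $\phi\in\{a,b,c\}$, and vectors are indexed by nodes. The diagonal $0/1$ matrix $\mP_{\phi}$ selects the nodes of phase $\phi$.

Let $\mZ_n$ be the impedance matrix of line $n$, and put $\tilde{\mZ}_n:=\diag(\overline{\boldsymbol{\alpha}})\mZ_n\diag(\boldsymbol{\alpha})$, where $\boldsymbol{\alpha}:=[1~e^{-j2\pi/3}~e^{j2\pi/3}]^{\top}$ is restricted to the phases present. The path matrix $\mM$ has entry $((n,\phi),(k,\phi))$ equal to one if $k\in\mathcal{P}_n$, and all other entries zero. It is unit lower triangular and commutes with each $\mP_{\phi}$.

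Let $\vq$ collect the controlled reactive injections, and let $\vg(\vq):=\mathbf{v}(\vq)-v_0\mathbf{1}$ be the deviation of the squared voltage magnitudes from their nominal value. The linearized model of~\cite[Prop.~2]{KZGB} is
\begin{equation}\label{eq:model}
\vg(\vq)=\mX\vq+\mathbf{b},\qquad \mX:=2\mM\bdiag(\{\imag\tilde{\mZ}_n\})\mM^{\top},
\end{equation}
where $\mathbf{b}$ accounts for all uncontrolled injections. Throughout, these injections are constant, measurements are exact, and
\begin{equation}\label{eq:pd}
\mX+\mX^{\top}\succ\mathbf{0}.
\end{equation}
Condition \eqref{eq:pd} holds if and only if each $\imag\tilde{\mZ}_n$ has a positive-definite symmetric part. It is also the condition under which the step size range of~\cite[Prop.~6]{KZGB} is non-empty.

Injections lie in the box $\mathcal{Q}:=\{\vq:|\vq|\le\vq^{\max}\}$, whose limits may be zero or infinite. They incur the cost $c(\vq):=\sum_{n,\phi}c_n^{\phi}|q_n^{\phi}|$ with $c_n^{\phi}\ge0$. The map
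\[
\prox_{\eta}[\vy]:=\arg\min_{\vq\in\mathcal{Q}}~\eta c(\vq)+\tfrac12\|\vq-\vy\|_2^2
\]
thresholds and clips each entry separately. The proximal gradient rule of~\cite{KZGB}, with step size $\eta>0$, reads
\begin{equation}\label{eq:pgd}
\vq^{t+1}=\prox_{\eta}[\vq^t-\eta\vg(\vq^t)].
\end{equation}
Its fixed points do not depend on $\eta$. They are the points $\qs\in\mathcal{Q}$ satisfying
\begin{equation}\label{eq:vi}
\vg(\qs)^{\top}(\vq-\qs)+c(\vq)-c(\qs)\ge0\quad\text{for all }\vq\in\mathcal{Q}.
\end{equation}
If $\vg$ is strongly monotone and Lipschitz on $\mathcal{Q}$, then \eqref{eq:pgd} is a contraction for small $\eta$. The equilibrium $\qs$ then exists and is unique. This applies in particular under \eqref{eq:model}--\eqref{eq:pd}.

\subsection{In-Phase and Inter-Phase Conditioning}
Let $\mD_n$ be the diagonal part of $\imag\tilde{\mZ}_n$. Its entries are the self-reactances $x_n^{\phi\phi}$, which are positive by \eqref{eq:pd}. Deleting the inter-phase entries of $\mX$ leaves
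\begin{equation}\label{eq:B}
\mB:=\sum_{\phi}\mP_{\phi}\mX\mP_{\phi}=2\mM\bdiag(\{\mD_n\})\mM^{\top}.
\end{equation}
Unlike $\mX$, this matrix is symmetric, and it is positive-definite. Define also the normalized line matrices $\mH_n:=\mD_n^{-1/2}(\imag\tilde{\mZ}_n)\mD_n^{-1/2}$, which have order at most three. Fix any positive numbers $m,L,\sigma,\ell$ such that
\begin{equation}\label{eq:bounds}
m\mI\preceq\mB\preceq L\mI,\qquad \tfrac12(\mH_n+\mH_n^{\top})\succeq\sigma\mI,\qquad\|\mH_n\|_2\le\ell\quad\text{for all }n,
\end{equation}
and set
\[
\kappa:=L/m,\qquad\chi:=\ell/\sigma .
\]
Such numbers exist by \eqref{eq:pd}. Moreover $\sigma\le1\le\ell$, because $\mH_n$ has a unit diagonal. The blocks of $\mB$ are principal submatrices of the symmetric part of $\mX$, so $\kappa$ need not exceed the condition number of that part.

The per-line bounds carry over to the whole feeder when injections are measured in the metric of $\mB$. All propositions are proved in the Appendix.

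\begin{proposition}\label{pro:rel}
Under \eqref{eq:bounds}, every real vector $\va$ satisfies $\va^{\top}\mX\va\ge\sigma\|\va\|_{\mB}^2$ and $\|\mX\va\|_{\mB^{-1}}\le\ell\|\va\|_{\mB}$.
\end{proposition}

\begin{remark}\label{re:chi}
Line lengths cancel in $\mH_n$, so $\chi$ depends only on the line types in use. For a transposed line with self-reactance $x_s$ and mutual impedance $r_m+jx_m$, the matrix $\mH_n$ is circulant. Its eigenvalues are $1-x_m/x_s$ and $1+(x_m\pm3jr_m)/(2x_s)$. For example, $x_m/x_s=0.42$ and $r_m/x_s=0.15$ give $\chi\approx2.1$ on a feeder of any size.
\end{remark}

\begin{remark}\label{re:T}
We say that a rule has \emph{time constant} at most $T$ if $\|\vq^t-\qs\|_2\le Ce^{-t/T}\|\vq^0-\qs\|_2$ for all $t$, with one constant $C$ for all feeders satisfying \eqref{eq:bounds} and all loads. Proposition~\ref{pro:rel} gives
\[
\|(\mI-\eta\mX)\va\|_2^2\le\|\va\|_2^2-(2\eta\sigma-\eta^2\ell^2L)\|\va\|_{\mB}^2 .
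\]
With $\eta=\sigma/(\ell^2L)$, rule \eqref{eq:pgd} therefore has $T\le2\chi^2\kappa$. Remark~\ref{re:pgd} shows that no step size improves this order.
\end{remark}

\section{An Accelerated Scheme for Multiphase Grids}\label{sec:scheme}
By Proposition~\ref{pro:rel}, a method taking proximal steps in the metric of $\mB$ faces the condition number $\chi$ only. Each such step is a convex problem with Hessian $\mB$, to which momentum applies. It remains to multiply by $\mB$ without communication.

\subsection{Phase Multiplexing}
Suppose the inverters have recorded their voltages at an \emph{anchor} $\vw\in\mathcal{Q}$, and hold a trial point $\vy\in\mathcal{Q}$. Over three control periods, the phases move to the trial point one at a time, while the other two stay at the anchor. Each inverter records the change in its own voltage during its own turn. Stacking these readings gives
\begin{equation}\label{eq:probe}
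\vu(\vy,\vw):=\sum_{\phi}\mP_{\phi}\big[\vg\big(\vw+\mP_{\phi}(\vy-\vw)\big)-\vg(\vw)\big].
\end{equation}
Under \eqref{eq:model}, definition \eqref{eq:B} yields $\vu(\vy,\vw)=\mB(\vy-\vw)$. The three injected vectors are feasible because $\mathcal{Q}$ is a box.

\subsection{The Control Rule}
The rule has three positive parameters $\mu,\nu,\theta$. Define
\[
K:=\big\lceil\sqrt{3L/\nu}\,\big\rceil,\qquad A_i:=\frac{i(i+1)}{2},\qquad\eta_i:=\frac{i}{2\nu A_K}.
\]
Time is divided into \emph{epochs} of $3K+2$ control periods. Between epochs, each node keeps its entry of the anchor $\vw$, of a proximal center $\vz$, and of a correction $\ve$. Initially $\vw=\vz=\vq^0\in\mathcal{Q}$ and $\ve=\mathbf{0}$. An epoch has three stages.

\textbf{(s1)} Inject $\vw$ and measure $\vg(\vw)$. Set $\vh:=\mu\vg(\vw)+\ve$ and $\vx_0:=\vz_0:=\vz$.

\textbf{(s2)} For $i=1,\ldots,K$, spend three periods on the probe \eqref{eq:probe} and update
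\begin{subequations}\label{eq:inner}
\begin{align}
\vy_i&:=\tfrac{i-1}{i+1}\vx_{i-1}+\tfrac{2}{i+1}\vz_{i-1},\label{eq:y}\\
\vz_i&:=\prox_{\mu\eta_i}\big[\vz_{i-1}-\eta_i\big(\vh+\vu(\vy_i,\vw)\big)\big],\label{eq:z}\\
\vx_i&:=\tfrac{i-1}{i+1}\vx_{i-1}+\tfrac{2}{i+1}\vz_i.\label{eq:x}
\end{align}
\end{subequations}

\textbf{(s3)} Inject $\vx:=\vx_K$ and measure $\vg(\vx)$. Compute
\begin{equation}\label{eq:hat}
\hat{\vw}:=\frac12\vw+\frac{1}{2A_K}\sum_{i=1}^Ki\,\vy_i,\qquad\hat{\ve}:=\mu\,[\vg(\vx)-\vg(\vw)],
\end{equation}
and start the next epoch from
\begin{equation}\label{eq:mix}
(\vw,\vz,\ve)\leftarrow\frac{(\hat{\vw},\vz_K,\hat{\ve})+\theta\,(\vx,\vx,\mathbf{0})}{1+\theta}.
\end{equation}

All operations are entrywise, and the sum in \eqref{eq:hat} can be accumulated. An inverter thus stores a fixed number of scalars. Besides its own limit and cost, it needs its phase label, the period counter, and $(\mu,\nu,\theta,K)$.

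Stage (s2) takes $K$ accelerated steps on the problem $\min_{\vq\in\mathcal{Q}}\vh^{\top}\vq+\mu c(\vq)+\frac12\|\vq-\vw\|_{\mB}^2$. It does not solve this problem accurately. Instead, stage (s3) is arranged so that the errors of successive epochs telescope. Let $\vq^t$ be the vector injected in period $t=0,1,\ldots$, probes included. The main result is the following.

\begin{proposition}\label{pro:main}
Assume the linear model \eqref{eq:model} with \eqref{eq:pd} and \eqref{eq:bounds}. Run (s1)--(s3) with
\[
\mu=\frac{1}{5\ell},\qquad\nu=m,\qquad\theta=\frac{1}{10\chi},
\]
so that $K=\lceil\sqrt{3\kappa}\,\rceil$. For every $\vq^0\in\mathcal{Q}$ and every $t\ge0$, it holds that $\vq^t\in\mathcal{Q}$ and
\begin{equation}\label{eq:rate}
\|\vq^t-\qs\|_2^2\le5\kappa\,(1+\theta)^{-\lfloor t/(3K+2)\rfloor}\,\|\vq^0-\qs\|_2^2 .
\end{equation}
In particular, for $\epsilon\in(0,\frac12]$, the bound $\|\vq^t-\qs\|_2\le\epsilon\|\vq^0-\qs\|_2$ holds whenever
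\[
t\ge(3K+2)\left\lceil(10\chi+1)\ln\frac{5\kappa}{\epsilon^2}\right\rceil=O\!\left(\chi\sqrt{\kappa}\,\log\frac{\kappa}{\epsilon}\right).
\]
\end{proposition}

The coupling between phases need not be weak, since $\chi$ may take any finite value.

\begin{remark}
The proof uses the feeder only through Proposition~\ref{pro:rel} and the fact that $\sum_{\phi}\mP_{\phi}\mX\mP_{\phi}$ is symmetric positive-definite. Both properties survive the removal of nodes without inverters, and any positive diagonal rescaling of the injections. Hence $\kappa$ may be computed after these operations, with $\chi$ unchanged.
\end{remark}

\begin{remark}
Bound \eqref{eq:rate} gives $T\le2(3K+2)(10\chi+1)$, which is roughly $110\chi\sqrt{\kappa}$ for large $\kappa$. The constants have not been tuned. This guarantee overtakes the worst case of \eqref{eq:pgd} only when $\chi\sqrt{\kappa}$ exceeds a few hundred.
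\end{remark}

\section{Nonlinear Grid Models}\label{sec:ac}
Under a nonlinear model, the probe \eqref{eq:probe} returns $\mB(\vy-\vw)$ only approximately. Suppose the actual voltage map satisfies
\begin{equation}\label{eq:delta}
\|\vg(\vq)-\vg(\vq')-\mX(\vq-\vq')\|_{\mB^{-1}}\le\delta\|\vq-\vq'\|_{\mB}\quad\text{for all }\vq,\vq'\in\mathcal{Q}.
\end{equation}
The probing error then vanishes as the trial point approaches the anchor, and the rule still converges exactly.

\begin{proposition}\label{pro:nl}
Let \eqref{eq:bounds} hold, and let $\vg$ satisfy \eqref{eq:delta} with $\delta\le1/(20\chi)$. Then \eqref{eq:vi} has a unique solution $\qs$. Run (s1)--(s3) with
\[
\mu=\frac{1}{5(\ell+\delta)},\qquad\nu=\max\{m,\,400\,\delta^4L\},\qquad\theta=\frac{m}{12\chi\nu}.
\]
For every $\vq^0\in\mathcal{Q}$, all injections are feasible and satisfy \eqref{eq:rate}. Relative accuracy $\epsilon\in(0,\frac12]$ is reached within $O\big(\chi(\sqrt{\kappa}+\delta^2\kappa)\log(\kappa/\epsilon)\big)$ periods.
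\end{proposition}

The admissible mismatch does not depend on $\kappa$. Within that range, the order $\chi\sqrt{\kappa}$ is retained as long as $\delta=O(\kappa^{-1/4})$.

Condition \eqref{eq:delta} can be verified for exact AC power flow. Take a balanced substation voltage with $v_0=1$, series line impedances, and wye-connected constant-power injections $\vs=\vs^0+j\vq$. Let $\mU$ collect the voltage phasors, each divided by the substation phasor of its phase. Ohm's and Kirchhoff's laws give
\begin{equation}\label{eq:ac}
\mU=\mathbf{1}+\tilde{\mZ}\,\overline{(\vs/\mU)},\qquad\vg(\vq)=|\mU|^2-\mathbf{1},\qquad\tilde{\mZ}:=\mM\bdiag(\{\tilde{\mZ}_n\})\mM^{\top}.
\end{equation}
Suppose $|\vs|\le\vs^{\max}$ for all $\vq\in\mathcal{Q}$. Let $J_n$ be the sum of the entries of $\vs^{\max}$ over all nodes of bus $n$ and its descendants. Define a loading index and a line-type constant by
\[
\xi:=\max_n\sum_{k\in\mathcal{P}_n}\|\mZ_k\|_2J_k,\qquad\zeta:=\max_{n,\phi}\frac{\|\mZ_n\|_2}{x_n^{\phi\phi}}\ge1 .
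\]

\begin{proposition}\label{pro:ac}
If $\zeta^2\xi\le1/100$, then for each $\vq\in\mathcal{Q}$ equation \eqref{eq:ac} has exactly one solution with $\|\mU-\mathbf{1}\|_{\infty}\le2\xi$. The resulting map $\vg$ satisfies \eqref{eq:delta} with $\delta=12\zeta^2\xi$. Thus Proposition~\ref{pro:nl} applies whenever $\xi\le1/(240\chi\zeta^2)$.
\end{proposition}

The existence claim follows the fixed-point approach of~\cite{BZ,Bernstein}. The threshold on $\xi$ is conservative and corresponds to very light loading. Its merit is that it involves neither $N$ nor $\kappa$.

\section{Limits on the Convergence Rate}\label{sec:limits}
We return to the linear model, with no reactive power limits and $c=0$. Consider rules of the form
\begin{equation}\label{eq:class}
\vq^0=\mathbf{0},\qquad\vq^{t+1}=\sum_{s=0}^{t}\sum_{\phi}G_{t,s}^{\phi}\,\mP_{\phi}\,\vg(\vq^s).
\end{equation}
The real gains $G_{t,s}^{\phi}$ are shared by the buses of a phase and are otherwise arbitrary. Memory is unlimited, and the gains may be chosen with full knowledge of the feeder and its loads. When started at zero, rule \eqref{eq:pgd}, its momentum variants, operator extrapolation, and (s1)--(s3) all have this form. Rules with bus-dependent gains are not covered.

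The hard instances use two-phase lines. Put $\tau:=\sqrt{\chi^2-1}$ and
\[
\Omega:=\{\lambda\in\mathbb{C}:\ m\le\real\lambda\le L,\ |\imag\lambda|\le\tau\real\lambda\}.
\]
To each $\lambda\in\Omega$, associate a line on phases $a$ and $b$ with
\begin{equation}\label{eq:line}
\mZ(\lambda)=\frac{|\imag\lambda|}{\sqrt3}\begin{bmatrix}2&1\\1&2\end{bmatrix}+\frac{j\real\lambda}{2}\,\mI,
\quad\text{so that}\quad
2\imag\tilde{\mZ}(\lambda)=\begin{bmatrix}\real\lambda&-|\imag\lambda|\\|\imag\lambda|&\real\lambda\end{bmatrix}.
\end{equation}
A \emph{star} of such lines, all leaving the substation, satisfies \eqref{eq:bounds} with $\sigma=1$ and $\ell=\chi$. At the end of each line, encode a real pair $(q^a,q^b)$ as $q^a+jq^b$ if $\imag\lambda\ge0$, and as $q^a-jq^b$ otherwise. In this encoding, $\mX$ acts at that bus as multiplication by $\lambda$.

\begin{proposition}\label{pro:lower}
Let $L>m>0$, $\chi\ge1$, and $N\ge2$. There exist a star of $N$ lines of the form \eqref{eq:line} and a load with $\qs\ne\mathbf{0}$, such that every rule \eqref{eq:class} satisfies
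\[
\|\vq^t-\qs\|_2^2\ge\tfrac12\rho^{2t}\|\vq^0-\qs\|_2^2\quad\text{for }0\le t\le\frac{N-2}{4},
\]
where
\begin{equation}\label{eq:rho}
\rho:=\frac{\kappa-1+2\tau\sqrt{\kappa}}{\kappa+1+2\chi\sqrt{\kappa}}\ge1-\frac{2}{\chi\sqrt{\kappa}}.
\end{equation}
\end{proposition}

Since $N$ is arbitrary, any time constant valid for a rule in this class obeys
\[
T\ge\frac{1}{\ln(1/\rho)}\ge\frac{\rho}{1-\rho}\ge\frac{\chi\sqrt{\kappa}}{2}-1.
\]
Proposition~\ref{pro:main} attains this order. The proof places the lines on an ellipse, a classical source of lower bounds for polynomial iterations~\cite{ENV,Azizian}. A Fourier argument extends the bound to phase-dependent gains, which are not polynomial iterations in $\mX$.

The same lines show that rules treating all phases alike are slower.

\begin{remark}\label{re:pgd}
Apply \eqref{eq:pgd} to the star with $\lambda_1=L(1+j\tau)$ and $\lambda_2=m$. Convergence for all loads requires $|1-\eta\lambda_1|<1$, that is, $\eta<2/(\chi^2L)$. The error at the second bus is then multiplied by $1-\eta m>1-2/(\chi^2\kappa)$ in each period. Hence $T\ge\chi^2\kappa/2-1$ for every step size.
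\end{remark}

\begin{remark}\label{re:blind}
Suppose the gains in \eqref{eq:class} are equal across phases and depend only on $(m,L,\chi)$, with $\kappa>1$ and $\chi>1$. On a line \eqref{eq:line}, the initial error is multiplied by $p_t(\lambda)$ after $t$ periods, for a polynomial $p_t$ of degree at most $t$ with $p_t(0)=1$. The classical conformal mapping argument (see, e.g.,~\cite{ENV}) bounds this factor.

Put $\vartheta:=\arctan\tau$ and $\beta:=\pi/(2\pi-2\vartheta)>\frac12$. The set $\Omega$ contains the closed lens $|\arg\frac{\lambda-m}{L-\lambda}|\le\vartheta$. Outside the lens, $F(\lambda):=(\frac{\lambda-m}{\lambda-L})^{\beta}$ is analytic with positive real part. The function $(1-F)/(1+F)$ has modulus one on the boundary and vanishes at infinity. Applying the maximum principle to $p_t\cdot\big(\frac{1-F}{1+F}\big)^t$ at $\lambda=0$ gives
\[
\max_{\lambda\in\Omega}|p_t(\lambda)|\ge\left(\frac{1-\kappa^{-\beta}}{1+\kappa^{-\beta}}\right)^t .
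\]
Therefore $T\ge(\kappa^{\beta}-1)/2$. For fixed $\chi>1$, no such rule attains the order $\sqrt{\kappa}$, whatever its memory.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
The asymmetry of a linearized multiphase feeder does not prevent square-root acceleration of local voltage control. When the phases take turns, the grid itself evaluates a symmetric matrix that approximates $\mX$ up to a factor set by the line types. Under \eqref{eq:pd}, this lowers the worst-case time constant from order $\chi^2\kappa$ to order $\chi\sqrt{\kappa}$, which is optimal for linear rules with per-phase gains. Convergence persists under a small nonlinear mismatch.

The results are worst-case guarantees for synchronized inverters, static loads, and exact readings, and no simulations are reported. Tuning the constants, tracking varying loads, and finding the limits of bus-dependent gains remain to be studied. The equilibrium is the same as in~\cite{KZGB}, and the question raised there of whether it minimizes a voltage regulation cost is not addressed.

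\appendix
In the proofs, $\|\cdot\|$ and $\|\cdot\|_*$ abbreviate the mutually dual norms $\|\cdot\|_{\mB}$ and $\|\cdot\|_{\mB^{-1}}$. For real vectors, $\langle\va,\va'\rangle:=\va^{\top}\mB\va'$.

\begin{IEEEproof}[Proof of Proposition~\ref{pro:rel}]
The matrix $\mathbf{C}:=\sqrt2\bdiag(\{\mD_n^{1/2}\})\mM^{\top}$ is invertible. With $\mH:=\bdiag(\{\mH_n\})$, we have $\mB=\mathbf{C}^{\top}\mathbf{C}$ and $\mX=\mathbf{C}^{\top}\mH\mathbf{C}$. Thus $\|\va\|=\|\mathbf{C}\va\|_2$, $\va^{\top}\mX\va=(\mathbf{C}\va)^{\top}\mH(\mathbf{C}\va)$, and $\|\mX\va\|_*=\|\mH\mathbf{C}\va\|_2$. Both claims follow from \eqref{eq:bounds}.
\end{IEEEproof}

Propositions~\ref{pro:main} and~\ref{pro:nl} rest on an estimate for one epoch. Define
\begin{align*}
W(\vw,\ve)&:=\|\vw-\qs\|^2-\ve^{\top}(\vw-\qs)+\tfrac52\|\ve\|_*^2,\\
V(\vw,\vz,\ve)&:=W(\vw,\ve)+\nu\|\vz-\qs\|_2^2 .
\end{align*}
Young's inequality gives
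\begin{equation}\label{eq:young}
|\ve^{\top}\va|\le\tfrac52\|\ve\|_*^2+\tfrac1{10}\|\va\|^2,\quad\text{and hence}\quad W(\vw,\ve)\ge\tfrac9{10}\|\vw-\qs\|^2 .
\end{equation}
So $V$ is a non-negative quadratic form in $(\vw-\qs,\vz-\qs,\ve)$, and is therefore convex.

\begin{lemma}\label{le:epoch}
Let \eqref{eq:delta} hold with $0\le\delta\le\sigma/20$. Put $\mu=1/(5(\ell+\delta))$ and $\gamma:=\mu(\sigma-\delta)-4\delta^2$. Consider \eqref{eq:inner}--\eqref{eq:hat} for any integer $K\ge1$ and any $\nu>0$ with $2\nu A_K\ge3L$ and $K\delta^2\le1/10$. Then, for all $\vw,\vz\in\mathcal{Q}$ and all $\ve$,
\begin{equation}\label{eq:epoch}
V(\hat{\vw},\vz_K,\hat{\ve})+\gamma\|\vx-\qs\|^2\le V(\vw,\vz,\ve).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By Proposition~\ref{pro:rel} and \eqref{eq:delta}, all $\vq,\vq'\in\mathcal{Q}$ satisfy
\begin{equation}\label{eq:mono}
[\vg(\vq)-\vg(\vq')]^{\top}(\vq-\vq')\ge(\sigma-\delta)\|\vq-\vq'\|^2,\qquad
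\|\vg(\vq)-\vg(\vq')\|_*\le(\ell+\delta)\|\vq-\vq'\|.
\end{equation}
Thus $\qs$ exists and is unique. Each $\vz_i$ lies in $\mathcal{Q}$, and so do the convex combinations $\vx_i$, $\vy_i$, and $\hat{\vw}$. Note also that $\delta\le1/20$. Write
\[
\vu_i:=\vu(\vy_i,\vw),\qquad\vd_i:=\vz_i-\vz_{i-1},\qquad s_i:=\|\vy_i-\vw\|,\qquad\tilde{\vh}:=\vh-\mu\vg(\qs),
\]
\[
R:=\|\vx-\vw\|,\qquad E:=\|\vx-\qs\|,\qquad S:=\Big(\frac{1}{A_K}\sum_{i=1}^Ki\,s_i^2\Big)^{1/2}.
\]

\emph{Step 1: The proximal step.} The optimality condition of \eqref{eq:z}, tested at $\qs$, is
\[
[\vd_i+\eta_i(\vh+\vu_i)]^{\top}(\qs-\vz_i)+\mu\eta_i[c(\qs)-c(\vz_i)]\ge0 .
\]
Adding $\mu\eta_i$ times \eqref{eq:vi} at $\vq=\vz_i$ yields $\eta_i(\tilde{\vh}+\vu_i)^{\top}(\vz_i-\qs)\le-\vd_i^{\top}(\vz_i-\qs)$. Multiply by $2\nu A_K$, expand the right side, and use $\nu A_K\|\vd_i\|_2^2\ge\frac32\|\vd_i\|^2$ to get
\begin{equation}\label{eq:p1}
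i(\tilde{\vh}+\vu_i)^{\top}(\vz_i-\qs)\le\nu A_K\big(\|\vz_{i-1}-\qs\|_2^2-\|\vz_i-\qs\|_2^2\big)-\tfrac32\|\vd_i\|^2 .
\end{equation}
Split $\vu_i=\mB(\vy_i-\vw)+\boldsymbol{\varepsilon}_i$, so that
\begin{equation}\label{eq:split}
\vu_i^{\top}(\vz_i-\qs)=\langle\vy_i-\vw,\vz_i-\vw\rangle+\langle\vy_i-\vw,\vw-\qs\rangle+\boldsymbol{\varepsilon}_i^{\top}(\vz_i-\qs).
\end{equation}

\emph{Step 2: The in-phase term.} Equation \eqref{eq:x} says that $i(\vz_i-\vw)=A_i(\vx_i-\vw)-A_{i-1}(\vx_{i-1}-\vw)$. Since $\mB$ is symmetric, polarization gives
\begin{align*}
2i\langle\vy_i-\vw,\vz_i-\vw\rangle={}&A_i\|\vx_i-\vw\|^2-A_{i-1}\|\vx_{i-1}-\vw\|^2+is_i^2\\
&-A_i\|\vx_i-\vy_i\|^2+A_{i-1}\|\vy_i-\vx_{i-1}\|^2 .
\end{align*}
From \eqref{eq:y} and \eqref{eq:x}, we have $A_i(\vx_i-\vy_i)=i\vd_i$ and $A_{i-1}(\vy_i-\vx_{i-1})=i(\vz_{i-1}-\vy_i)$. Moreover, $2A_{i-1}\le i^2\le2A_i$, and $\vy_1=\vz_0$. Hence, for every $i\ge1$,
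\begin{equation}\label{eq:p2}
i\langle\vy_i-\vw,\vz_i-\vw\rangle\ge\tfrac12\big(A_i\|\vx_i-\vw\|^2-A_{i-1}\|\vx_{i-1}-\vw\|^2\big)+\tfrac i2s_i^2-\|\vd_i\|^2+\|\vz_{i-1}-\vy_i\|^2 .
\end{equation}

\emph{Step 3: The probing error.} By \eqref{eq:B}, \eqref{eq:probe}, and \eqref{eq:delta}, we can write $\boldsymbol{\varepsilon}_i=\sum_{\phi}\mP_{\phi}\mathbf{r}_{\phi}$ with $\|\mathbf{r}_{\phi}\|_*\le\delta\|\mP_{\phi}(\vy_i-\vw)\|$. The $\mP_{\phi}$ commute with $\mB$, so they are mutually orthogonal projections in both norms. It follows that $\|\boldsymbol{\varepsilon}_i\|_*\le\delta s_i$. Decompose
\[
\vz_i-\qs=\vd_i+(\vz_{i-1}-\vy_i)+(\vy_i-\vw)+(\vw-\qs),
\]
apply Young's inequality to the first two parts, and use $\|\vw-\qs\|\le R+E$. This gives
\begin{equation}\label{eq:p3}
i\,|\boldsymbol{\varepsilon}_i^{\top}(\vz_i-\qs)|\le\tfrac12\|\vd_i\|^2+\|\vz_{i-1}-\vy_i\|^2+i\big(\tfrac34i\delta^2+\delta\big)s_i^2+i\delta s_i(R+E).
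\end{equation}
Here $\frac34i\delta^2+\delta\le\frac3{40}+\frac1{20}=\frac18$.

\emph{Step 4: Summation.} Insert \eqref{eq:split}--\eqref{eq:p3} into \eqref{eq:p1}. The terms in $\|\vd_i\|^2$ and $\|\vz_{i-1}-\vy_i\|^2$ cancel. Sum over $i$ and divide by $A_K$, using
\[
\sum_ii\,\vz_i=A_K\vx,\qquad\sum_ii(\vy_i-\vw)=2A_K(\hat{\vw}-\vw),\qquad\sum_ii\,s_i\le A_KS .
\]
The result is
\begin{equation}\label{eq:p4}
\tilde{\vh}^{\top}(\vx-\qs)+2\langle\hat{\vw}-\vw,\vw-\qs\rangle+\tfrac12R^2+\tfrac38S^2-\delta S(R+E)\le\nu\big(\|\vz-\qs\|_2^2-\|\vz_K-\qs\|_2^2\big).
\end{equation}
The same relations give $\|\hat{\vw}-\vw\|\le S/2$, and therefore
\begin{equation}\label{eq:p5}
2\langle\hat{\vw}-\vw,\vw-\qs\rangle\ge\|\hat{\vw}-\qs\|^2-\|\vw-\qs\|^2-\tfrac14S^2 .
\end{equation}

\emph{Step 5: The correction.} By definition, $\tilde{\vh}=\mu[\vg(\vx)-\vg(\qs)]+\ve-\hat{\ve}$. We have $\|\hat{\ve}\|_*\le R/5$ by \eqref{eq:mono}, and $\|\vx-\hat{\vw}\|\le R+S/2$. Together with \eqref{eq:young} and \eqref{eq:mono}, these give
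\begin{align*}
\mu[\vg(\vx)-\vg(\qs)]^{\top}(\vx-\qs)&\ge\mu(\sigma-\delta)E^2,\\
\ve^{\top}(\vx-\qs)&\ge\ve^{\top}(\vw-\qs)-\tfrac52\|\ve\|_*^2-\tfrac1{10}R^2,\\
-\hat{\ve}^{\top}(\vx-\qs)&\ge-\hat{\ve}^{\top}(\hat{\vw}-\qs)+\tfrac52\|\hat{\ve}\|_*^2-\tfrac3{10}R^2-\tfrac1{10}RS .
\end{align*}
The last line also uses $\frac52\|\hat{\ve}\|_*^2\le\frac1{10}R^2$. Substituting these three bounds and \eqref{eq:p5} into \eqref{eq:p4} yields
\[
V(\hat{\vw},\vz_K,\hat{\ve})-V(\vw,\vz,\ve)+\mu(\sigma-\delta)E^2\le-\tfrac1{10}R^2-\tfrac18S^2+\big(\tfrac1{10}+\delta\big)RS+\delta SE .
\]
Finally, $(\frac1{10}+\delta)RS\le\frac3{20}RS\le\frac1{10}R^2+\frac1{16}S^2$ and $\delta SE\le\frac1{16}S^2+4\delta^2E^2$. The right side is thus at most $4\delta^2E^2$, which proves \eqref{eq:epoch}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Propositions~\ref{pro:main} and~\ref{pro:nl}]
In both cases $m\le\nu\le L$ and $2\nu A_K\ge\nu K^2\ge3L$. We first check the remaining hypotheses of Lemma~\ref{le:epoch}, together with
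\begin{equation}\label{eq:theta}
\theta\,(1+\nu/m)\le\gamma .
\end{equation}
For Proposition~\ref{pro:main}, take $\delta=0$. Both sides of \eqref{eq:theta} then equal $1/(5\chi)$. For Proposition~\ref{pro:nl}, we have $\delta\le\sigma/(20\ell)\le\sigma/20\le\ell/20$, so
\[
\gamma\ge\frac{19}{105\chi}-\frac{1}{100\chi^2}\ge\frac{1}{6\chi}=\frac{2\theta\nu}{m}\ge\theta\Big(1+\frac{\nu}{m}\Big).
\]
In addition, $K\delta^2\le\delta^2\sqrt{3L/\nu}+\delta^2\le\sqrt3/20+1/400<1/10$.

Update \eqref{eq:mix} keeps $\vw$ and $\vz$ in $\mathcal{Q}$, so all injections are feasible by induction. Let $V_k$ be the value of $V$ at the start of epoch $k=0,1,\ldots$. Since $V(\vx,\vx,\mathbf{0})\le(1+\nu/m)\|\vx-\qs\|^2$, convexity of $V$, \eqref{eq:theta}, and \eqref{eq:epoch} give
\[
(1+\theta)V_{k+1}\le V(\hat{\vw},\vz_K,\hat{\ve})+\theta V(\vx,\vx,\mathbf{0})\le V_k .
\]
Hence $V_k\le(1+\theta)^{-k}V_0$, where $V_0\le2L\|\vq^0-\qs\|_2^2$.

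It remains to bound the injections within epoch $k$. For $1\le i\le K$, the first $i$ inner iterations coincide with those of an epoch in which $(K,\nu)$ is replaced by $(i,\nu_i)$, where $\nu_i:=\nu A_K/A_i\ge\nu$. Lemma~\ref{le:epoch} applies to this shorter epoch. Dropping non-negative terms from \eqref{eq:epoch} gives
\[
\|\vz_i-\qs\|_2^2\le\frac{W(\vw,\ve)}{\nu_i}+\|\vz-\qs\|_2^2\le\frac{V_k}{\nu}\le\frac{V_k}{m}.
\]
The final bound also holds for $\vz_0$, and by convexity for all $\vx_i$ and $\vy_i$. By \eqref{eq:young}, $\|\vw-\qs\|_2^2\le10V_k/(9m)$. Every injection of the epoch is $\vw$, $\vx_K$, or $\mP_{\phi}\vy_i+(\mI-\mP_{\phi})\vw$. Its squared Euclidean distance from $\qs$ is therefore at most $19V_k/(9m)$. As $38/9<5$, this proves \eqref{eq:rate}.

The period counts follow from $1/\ln(1+\theta)\le1+1/\theta$. For Proposition~\ref{pro:nl}, note that $(3K+2)(1+1/\theta)=O(\chi\sqrt{L\nu}/m)$ and $\sqrt{L\nu}/m=\max\{\sqrt{\kappa},20\delta^2\kappa\}$.
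\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:ac}]
The case $\xi=0$ is trivial, so let $\xi>0$. On the ball $\|\mU-\mathbf{1}\|_{\infty}\le2\xi$, all entries have modulus at least $0.98$. The absolute row sums of $\tilde{\mZ}\diag(\vs^{\max})$ are at most $\xi$. The fixed-point map in \eqref{eq:ac} therefore sends the ball into its interior, with Lipschitz constant at most $\xi/0.98^2<1$. Its fixed point is unique, and is smooth in $\vq$ by the implicit function theorem. It also satisfies $|U_n^{\phi}-U_{\pi_n}^{\phi}|\le\|\mZ_n\|_2J_n/0.98$.

Consequently, both $\vf_1:=\overline{\mU}-\mathbf{1}$ and $\vf_2:=\mathbf{1}/\overline{\mU}-\mathbf{1}$, extended by zero at the substation, obey
\begin{equation}\label{eq:f}
|f_n^{\phi}|\le3\xi,\qquad|f_n^{\phi}-f_{\pi_n}^{\phi}|\le2\|\mZ_n\|_2J_n .
\end{equation}

We next show that multiplication by such a vector has small norm. With $a_0^{\phi}:=0$, definition \eqref{eq:B} gives
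\[
\|\va\|_*^2=\sum_{n,\phi}\frac{|a_n^{\phi}-a_{\pi_n}^{\phi}|^2}{2x_n^{\phi\phi}} .
\]
For non-negative weights $\boldsymbol{\omega}$, the matrix $\mB\diag(\boldsymbol{\omega})$ has non-negative entries. Its spectral radius is thus at most its largest row sum, and so
\begin{equation}\label{eq:hardy}
\sum_{n,\phi}\omega_n^{\phi}|a_n^{\phi}|^2\le\|\mB\boldsymbol{\omega}\|_{\infty}\|\va\|_*^2,\qquad
(\mB\boldsymbol{\omega})_n^{\phi}=2\sum_{k\in\mathcal{P}_n}x_k^{\phi\phi}\sum_{k':\,k\in\mathcal{P}_{k'}}\omega_{k'}^{\phi}.
\end{equation}
For $\boldsymbol{\omega}=\vs^{\max}$, this gives $\|\mB\boldsymbol{\omega}\|_{\infty}\le2\xi$. For $\omega_n^{\phi}=\|\mZ_n\|_2J_n^2$, expand one factor $J_{k'}$ as a sum over nodes and exchange the order of summation. The inner sum in \eqref{eq:hardy} is then at most $\xi J_k$, so $\|\mB\boldsymbol{\omega}\|_{\infty}\le2\xi^2$.

On each phase, $f_na_n-f_{\pi_n}a_{\pi_n}=f_{\pi_n}(a_n-a_{\pi_n})+(f_n-f_{\pi_n})a_n$. By \eqref{eq:f} and \eqref{eq:hardy} with the second choice of weights,
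\begin{equation}\label{eq:mult}
\|\vf\va\|_*\le\big(3+2\sqrt{\zeta}\big)\xi\|\va\|_*\le5\zeta\xi\|\va\|_*,\quad\text{and by duality}\quad\|\vf\va\|\le5\zeta\xi\|\va\|.
\end{equation}

Now differentiate \eqref{eq:ac} with respect to $\vq$ along a real direction $\vd$:
\[
\dot{\mU}=-j\tilde{\mZ}\vd-j\tilde{\mZ}(\vf_2\vd)-\tilde{\mZ}\,\overline{(\vs\dot{\mU}/\mU^2)} .
\]
The factorization used for Proposition~\ref{pro:rel} shows that $\|2\tilde{\mZ}\va\|_*\le\zeta\|\va\|$. Duality, the Cauchy--Schwarz inequality, and \eqref{eq:hardy} with $\boldsymbol{\omega}=\vs^{\max}$ show that $\|\vs\dot{\mU}/\mU^2\|\le1.05\,\xi\|2\dot{\mU}\|_*$. Since $\mB$ is real, neither conjugation nor taking real parts increases these norms. Thus
\[
\|2\dot{\mU}+2j\tilde{\mZ}\vd\|_*\le5\zeta^2\xi\|\vd\|+1.05\,\zeta\xi\|2\dot{\mU}\|_* .
\]
Because $\zeta\xi\le1/100$, this implies $\|2\dot{\mU}\|_*\le1.1\,\zeta\|\vd\|$.

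Finally, $\mX=2\imag\tilde{\mZ}$ gives $\dot{\vg}-\mX\vd=\real[2\dot{\mU}+2j\tilde{\mZ}\vd+2\vf_1\dot{\mU}]$. Using \eqref{eq:mult} once more,
\[
\|\dot{\vg}-\mX\vd\|_*\le(5+6.05\cdot1.1)\,\zeta^2\xi\|\vd\|\le12\zeta^2\xi\|\vd\| .
\]
Integrating along the segment from $\vq'$ to $\vq$ proves \eqref{eq:delta}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:lower}]
For $n=1,\ldots,N$, put $\varphi_n:=2\pi n/N$ and $\omega_n:=e^{j\varphi_n}$. Let line $n$ be given by \eqref{eq:line} with
\[
\lambda_n:=\frac{L+m}{2}-\frac{L-m}{2}\cos\varphi_n+j\tau\sqrt{Lm}\,\sin\varphi_n .
\]
Then $\lambda_n\in\Omega$, because $m\le\real\lambda_n\le L$ and
\[
(\real\lambda_n)^2-Lm\sin^2\varphi_n=\Big(\frac{L+m}{2}\cos\varphi_n-\frac{L-m}{2}\Big)^2\ge0 .
\]
Comparing the coefficients of $\omega_n^{-1}$, $1$, and $\omega_n$ verifies the factorization
\[
\lambda_n=\Lambda(1-\rho'\omega_n)(1-\rho\,\omega_n^{-1}),\qquad
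\Lambda:=\frac{L+m+2\chi\sqrt{Lm}}{4},\qquad\rho':=\frac{L-m-2\tau\sqrt{Lm}}{4\Lambda},
\]
with $\rho\in(0,1)$ as in \eqref{eq:rho}.

Use the complex encoding introduced after \eqref{eq:line}, which preserves Euclidean norms. Choose purely reactive loads, encoded by
\[
\psi_n^{\star}:=\frac{1}{\omega_n-\rho}=\frac{1}{1-\rho^N}\sum_{k=1}^N\rho^{k-1}\omega_n^{-k}.
\]
The equilibrium cancels these loads, so $\psi^{\star}$ also encodes $\qs$. If $\psi^t$ encodes $\vq^t$, then $\vg(\vq^t)$ is encoded by
\[
\Gamma_n^t=\lambda_n(\psi_n^t-\psi_n^{\star})=\lambda_n\psi_n^t-\Lambda(\omega_n^{-1}-\rho').
\]
Rule \eqref{eq:class} becomes $\psi_n^{t+1}=\sum_{s\le t}\big(G_{t,s}^a\real\Gamma_n^s+jG_{t,s}^b\imag\Gamma_n^s\big)$.

We claim that $\psi_n^t$ is a trigonometric polynomial in $\varphi_n$ of degree at most $t$, with coefficients independent of $n$. This holds for $\psi^0=0$. If it holds up to time $t$, then $\Gamma^s$ has degree at most $s+1$ for each $s\le t$. So do its real and imaginary parts, and the claim follows for $t+1$.

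The vectors $(\omega_n^{-k})_{n=1}^N$, for $k=1,\ldots,N$, are orthogonal and have equal norms. By the claim, $\psi^t$ has no component along those with $t+1\le k\le N-t-1$. For $N\ge4t+2$, it follows that
\[
\frac{\|\vq^t-\qs\|_2^2}{\|\qs\|_2^2}\ge\rho^{2t}\,\frac{\sum_{k=0}^{N-2t-2}\rho^{2k}}{\sum_{k=0}^{N-1}\rho^{2k}}\ge\rho^{2t}\,\frac{N-2t-1}{N}\ge\frac{\rho^{2t}}{2}.
\]
Lastly, $\chi-\tau=1/(\chi+\tau)\le1/\chi$ gives
\[
1-\rho=\frac{2+2(\chi-\tau)\sqrt{\kappa}}{\kappa+1+2\chi\sqrt{\kappa}}\le\frac{2(1+\sqrt{\kappa}/\chi)}{\sqrt{\kappa}(\sqrt{\kappa}+\chi)}=\frac{2}{\chi\sqrt{\kappa}},
\]
which is the inequality in \eqref{eq:rho}.
\end{IEEEproof}

\end{document}
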